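# Online Optimization Under Adversarial State Perturbations: A Classification of Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study repeated games in which an adversary overwrites the player's entire memory on $k$ of $T$ rounds. For every finite game with full or partial feedback, we determine the least worst-case expected regret under $k$ perturbations that is compatible with regret $B$ in their absence. The bounds are tight up to game-dependent constants, provided that $B$ exceeds a constant multiple of the unperturbed minimax regret and Nature may observe the player's state. The four classical classes of partial monitoring games become five. In the new class, which contains all nontrivial full-information games, keeping the optimal unperturbed rate costs a factor of at most order $\sqrt{\log(k+1)}$. In the other nontrivial learnable classes the cost is polynomial. For two-armed bandits, one perturbation already raises the minimax regret from order $\sqrt T$ to order $\sqrt{T\log T}$. We also show that in every nontrivial finite game, no strategy is Hannan consistent under all perturbation schedules of vanishing density, and we characterize the finite games that admit strongly adaptive square-root regret.

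**Index Terms**—Adaptive regret, adversarial perturbations, Hannan consistency, partial monitoring, repeated games.

## I. INTRODUCTION

We consider a player who repeatedly chooses an action, incurs a loss selected by Nature, and records what it has learned in a memory that cannot be trusted. Donmez, Raginsky, and Singer [1] introduced this problem as a model of online optimization on faulty hardware. Their adversary replaces the player's distribution on $k$ rounds. They showed that exponential weighting then fails, and that an error-free averaging step restores Hannan consistency under a growth condition on $k$.

A designer rarely knows how many faults will occur. The same device should perform well when there are none and degrade as little as possible when there are many. How much must it give up in one case to be protected in the other? In particular, can one strategy be Hannan consistent whenever the faults have vanishing density?

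We answer both questions for all finite games, with any feedback structure. Our adversary may overwrite the whole state. Among strategies with unperturbed regret at most $B$, the best regret under $k\ge1$ perturbations has order $\min\{T,f\}$, where $f$ is given in Table I.

**TABLE I.** The trade-off in the three nontrivial learnable classes. The constant $C_0$ depends on the game.

| Class | Example | Range of $B$ | $f(T,k,B)$ |
|---|---|---|---|
| S | expert advice | $B\ge C_0T^{1/2}$ | $\sqrt{kT\ln(e+kT/B^2)}$ |
| L | bandits | $B\ge C_0T^{1/2}$ | $\sqrt{kT\ln(eT/k)}+\frac{kT}{B}\ln(e+B/k)$ |
| G | prediction with costly labels | $B\ge C_0T^{2/3}$ | $k^{1/3}T^{2/3}+T\sqrt{k/B}$ |

The remaining games have zero or linear regret. Classes S and L both have minimax regret of order $\sqrt T$ without perturbations. They differ in whether an action's own feedback suffices to compare it with its neighbors.

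The classification and its proof have the following consequences.

- With two experts, every strategy with unperturbed regret $O(\sqrt T)$ suffers $\Omega(\min\{T,\sqrt{kT\log(k+1)}\})$. One algorithm, given only $T$, attains this for all $k$. It also covers the continuous decision sets of [1].
- With two bandit arms, one perturbation forces regret $\Omega(\sqrt{T\log T})$ when Nature observes the state. Moreover, $O(\sqrt T)$ perturbations force linear regret on every strategy whose unperturbed regret is $O(\sqrt T)$.
- In a nontrivial finite game, no strategy is Hannan consistent under every schedule with $k=o(T)$. Without a protected clock, every unbounded budget defeats every strategy.
- A nontrivial finite game admits regret $\sqrt n\,T^{o(1)}$ on all intervals of every length $n$ exactly when it is in class S.

### A. Related Work

Unperturbed finite games have minimax regret $0$, $\Theta(T^{1/2})$, $\Theta(T^{2/3})$, or $\Theta(T)$ [2]–[4]. We use the cell geometry of that theory. We also use the idea of Foster and Rakhlin [5] of controlling regret between neighboring actions through a stationary distribution. The condition defining class S is similar in spirit to the self-identifiability that governs greedy algorithms in stochastic structured bandits [6].

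Recovery from a perturbation is closely related to regret on intervals. Daniely et al. [7] showed that strongly adaptive regret is attainable with full information and unattainable with bandit feedback. Jun et al. [8] improved the full-information overhead to $O(\sqrt{n\log T})$. Adamskiy et al. [9] found the optimal interval guarantees for the mix loss. We locate the boundary between the two examples of [7] among all finite games. For two experts, we show that $\sqrt{n\log(eT/n)}$, capped at $n$, is the exact order compatible with overall regret $O(\sqrt T)$.

Perturbations behave differently from switches of the comparator. An unknown number of switches costs only a constant factor in online convex optimization [10]. For bandits against an oblivious Nature it costs only logarithmic factors [11], although an adaptive Nature prevents this [12]. Here the factor $\sqrt{\log k}$ in class S and the polynomial losses in classes L and G are forced by oblivious opponents.

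Our lower bounds adapt the change-of-measure arguments used in quickest detection [13] and switching bandits [14]. The logarithm in class L needs an additional argument, in which Nature shrinks the gap between actions as the player explores more. The first algorithm combines the reflected sums of Page [15] with a mixture over learning rates, as in Squint [16]. The second uses saturating counters, which go back to Hellman and Cover [17]. Stakes that start very small and grow exponentially appear in the work of Kapralov and Panigrahy [18].

### B. Organization of the Paper

Section II defines the model and the five classes. Section III presents the two algorithms. Section IV proves the classification and derives its consequences for interval regret and Hannan consistency. Section V concludes the paper. Supporting proofs are in the appendices.

## II. PROBLEM SETUP AND PRELIMINARIES

A strategy keeps a state $Z_t$ in an arbitrary measurable space. Round $t$ proceeds as follows.

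1. The adversary may replace $Z_t$ by any state. This is a *perturbation*.
2. Nature chooses an outcome $y_t$.
3. The player chooses an action $A_t$ from $t$, $Z_t$, and fresh random draws. It incurs a loss and receives feedback.
4. The player computes $Z_{t+1}$ from $t$, $Z_t$, the feedback, and this round's draws.

Both opponents may observe the past and the current state. We call them *oblivious* if their choices, possibly random, are independent of the actual play. The index $t$ serves as a protected clock, and a strategy that does not use it is *clock-free*. Unlike [1], we do not protect an earlier copy of the state. Our lower bounds concern this unprotected model.

A *finite game* has actions $[K]$, outcomes $[d]$, loss vectors $\ell_a\in[0,1]^d$, and a signal function $\sigma$. The player incurs $\ell_{A_t}(y_t)$ and observes only $\sigma(A_t,y_t)$. The worst-case expected regret of a strategy is

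$$R(T,k)=\sup\ \max_{c\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell_{A_t}(y_t)-\ell_c(y_t)\big),$$

where the supremum is over Nature and over adversaries that make at most $k$ perturbations. We write $I(n)$ for the largest expected regret of the unperturbed strategy on a fixed interval of at most $n$ rounds within $[T]$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on the game.

*Definition 1:* Let $\kappa$ be a nondecreasing function. A strategy is *Hannan consistent under the budget $\kappa$* if its expected regret against each action has upper limit at most zero after division by $T$. This must hold for every Nature and every adversary that makes at most $\kappa(T)$ perturbations in the first $T$ rounds, for all $T$.

We next recall the geometry of finite games. The *cell* $C_a$ is the set of distributions $p$ on $[d]$ for which $a$ minimizes $\langle\ell_a,p\rangle$. Let $\Pi$ contain one action for each loss vector whose cell has dimension $d-1$. An *arc* is an ordered pair $(a,b)$ in $\Pi$ such that $C_a\cap C_b$ has dimension $d-2$. Put

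$$D_a=\{c:\ell_c=\ell_a\},\qquad N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}.$$

For a nonempty set $J$ of actions, let $V(J)\subseteq\mathbb R^d$ be the span of all vectors $y\mapsto\phi(\sigma(c,y))$ with $c\in J$ and $\phi$ real-valued. This space contains the constant vectors.

*Definition 2:* A game is *trivial* if it has no arcs. A nontrivial game is

- *self-observable* if $\ell_a-\ell_b\in V(D_a)$ for every arc $(a,b)$;
- *locally observable* if $\ell_a-\ell_b\in V(N_{ab})$ for every arc;
- *globally observable* if $\ell_a-\ell_b\in V([K])$ for every arc.

Each condition implies the next, and the last two are standard [2], [3]. Class S consists of the self-observable games. Class L consists of the other locally observable games, and class G of the other globally observable games. A nontrivial game that is not globally observable is *hopeless*.

*Remark 1:* Class S is larger than the class of full-information games. Suppose the player guesses $y\in[d]$ under the loss $|a-y|/d$, so that the arcs join consecutive integers. If it is told whether $y<a$, $y=a$, or $y>a$, the game is in class S. If it is told only whether $y\ge a$, the game is in class L.

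*Lemma 1:*

(i) For $a\in\Pi$ and $c\in[K]$, there are $\omega_b\ge0$ such that, coordinatewise,
$$\ell_a-\ell_c\le\sum_{b:\,(a,b)\text{ is an arc}}\omega_b(\ell_a-\ell_b).$$

(ii) Let $(a,b)$ be an arc, and let $p_0$ lie in the relative interior of $C_a\cap C_b$. Then $p_0$ has full support, and the actions optimal at $p_0$ are exactly those of $N_{ab}$. Each $c\in N_{ab}$ satisfies $\ell_c=(1-\lambda_c)\ell_a+\lambda_c\ell_b$ for some $\lambda_c\in[0,1]$.

*Proof:* See Appendix A.

## III. ALGORITHMS FOR PERTURBED STATES

### A. Reflected Weighted Average Algorithm

We begin with the full-information setting of [1]. Let $\mathcal X$ be a decision set with a reference distribution $\mu_0$. Nature reveals measurable losses $\ell_t:\mathcal X\to[0,1]$. Uniformly Lipschitz losses on a compact set have this form after shifting and scaling. The comparators are the distributions $\nu$ with $D(\nu\|\mu_0)\le r$.

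Let $\eta_j=2^{j-1}/\sqrt T$ for integers $0\le j\le\frac12\log_2T$. The state consists of functions $z_j:\mathcal X\to[0,\infty)$, initially zero. Define

$$\varphi(z)=e^z-1-z,\qquad \Phi=\sum_j8^{-j}\int\varphi(z_j)\,d\mu_0 .$$

**Algorithm 1** (one round)

1. If $\Phi>1$, reset every $z_j$ to zero.
2. Draw the decision from the distribution $\mu_t$ whose $\mu_0$-density is proportional to $\sum_j8^{-j}\eta_j(e^{z_j}-1)$. If this function has integral zero, use $\mu_t=\mu_0$.
3. With $g_t(x)=\int\ell_t\,d\mu_t-\ell_t(x)$, set $z_j\leftarrow\max\{0,\ z_j+\eta_jg_t-\eta_j^2\}$.

*Theorem 1:* For all $k\ge0$ and $r\ge0$ simultaneously, the expected regret of Algorithm 1 under $k$ perturbations is at most
$$73\sqrt{(k+1)\,T\,\big(r+\ln(k+e)\big)}.$$
Without perturbations, its expected regret on every interval of $n$ rounds is at most $37\sqrt{n\,(r+\ln(eT/n))}$.

*Proof:* See Appendix B.

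*Remark 2:* Take $\mathcal X$ to be two disjoint balls of equal $\mu_0$-mass, with losses constant on each ball and $r=\ln2$. This is the two-expert game. Theorem 2 and Corollary 1 below therefore show that neither logarithm in Theorem 1 can be removed.

### B. Saturating Counter Algorithm

We now fix a game in class S, L, or G. For each arc $(a,b)$, choose a distribution $\nu_{ab}$ on actions as follows.

- In class S, it is uniform on $D_a$.
- In class L, it has support $N_{ab}$ and mean loss vector $(\ell_a+\ell_b)/2$. By Lemma 1(ii), this is achieved by averaging the uniform distribution on $N_{ab}$ with a suitable distribution on $\{a,b\}$.
- In class G, it is uniform on $[K]$.

By Definition 2, $(\ell_a-\ell_b)(y)=\sum_c\phi_c(\sigma(c,y))$ for some functions $\phi_c$ indexed by the support of $\nu_{ab}$. To *probe* the arc, the player plays $c\sim\nu_{ab}$ and draws a sign $\xi\in\{-1,1\}$ with mean $\zeta\phi_c(\sigma(c,y))/\nu_{ab}(c)$. Here $\zeta>0$ is a sufficiently small constant, common to all arcs. Thus

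$$\mathbb E[\xi\mid y]=\zeta(\ell_a-\ell_b)(y).\tag{1}$$

The algorithm has a parameter $\rho\in(0,1/2]$ and a finite set of rates $H\subset[\rho,1/2]$. It keeps one counter for each arc and each $\eta\in H$. Let $N$ be the number of counters. A counter of rate $\eta$ at level $i$ has *stake* $u_i$, defined by

$$u_0=0,\qquad u_{i+1}=u_i+q_i,\qquad q_i=\rho+\eta u_i=\rho(1+\eta)^i.$$

Its top level $M$ is the first with $u_M\ge U_\eta$. The cap $U_\eta$ and the probing probabilities $\beta_i$ are

$$
(U_\eta,\ \beta_i)=\begin{cases}(\eta/\rho,\ 1)&\text{in class S},\\ (1,\ (u_i+\rho)/3)&\text{in class L},\\ (\eta/\rho,\ \min\{q_i,\eta\})&\text{in class G}.\end{cases}
$$

In each case $1\le U_\eta\le u_M\le2U_\eta$, and $\beta_i\in(0,1]$ is nondecreasing in $i$. All counters start at their top levels.

**Algorithm 2** (one round)

1. Consider the continuous-time Markov chain on $\Pi$ whose rate along an arc is the total stake of that arc's counters. Compute a stationary distribution $\pi_t$.
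2. Draw $a\sim\pi_t$ and, independently, a uniformly random counter. Let $i$ be its level and $\eta$ its rate.
3. If the counter's arc leaves $a$, probe that arc with probability $\beta_i$. If no probe is made, play $a$.
4. If a probe returns $\xi=1$ and $i<M$, raise the counter with probability $1/2$. If it returns $\xi=-1$ and $i>0$, lower the counter with probability $(1+2\eta)\beta_{i-1}/(2\beta_i)$.

The algorithm is clock-free and has finitely many states. Write $(a_\alpha,b_\alpha)$ and $u_\alpha$ for the arc and current stake of counter $\alpha$. Stationarity gives

$$\sum_\alpha\pi_t(a_\alpha)\,u_\alpha\,(\ell_{a_\alpha}-\ell_{b_\alpha})=0.\tag{2}$$

For a counter of rate $\eta$, put $\tau_\eta=\sum_{i<M}1/\beta_i$. Let $\Gamma$ be the sum of $\sum_{i<M}u_i/\beta_i$ over all counters.

*Lemma 2:* Under at most $k$ perturbations, for every $\eta\in H$ and $c\in[K]$,
$$\mathbb E\sum_{t=1}^T\sum_{a\in\Pi}\pi_t(a)(\ell_a-\ell_c)(y_t)\lesssim N\Big(\eta T+k\tau_\eta+\frac{(k+1)\Gamma}{U_\eta}\Big).$$

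*Proof:* For a counter of rate $\eta$ on the arc $(a,b)$, define two nonnegative potentials:

$$G(i)=\sum_{j<i}\frac{2(1-\eta/4)u_j}{\beta_j},\qquad W(i)=\sum_{i\le j<M}\frac{2(u_M-u_j)}{\beta_j}.$$

Condition on the state and on $y_t$, and let $m\in[-1,1]$ be the mean in (1). The expected increments of $G$ and $W$ are $\pi_t(a)/N$ times

$$\dot G=(1-\eta/4)\Big[\tfrac{1+m}2u_i\mathbf 1_{i<M}-\tfrac{1-m}2(1+2\eta)u_{i-1}\mathbf 1_{i>0}\Big],$$

$$\dot W=-\tfrac{1+m}2(u_M-u_i)+\tfrac{1-m}2(1+2\eta)(u_M-u_{i-1})\mathbf 1_{i>0}.$$

We claim that

$$\dot G\le u_im-\eta u_i/4+2\rho,\qquad \dot W\le(u_i-u_M)m+4\eta u_M.\tag{3}$$

Both inequalities are affine in $m$, so it suffices to check $m=\pm1$. The cases $m=1$ and $i=0$ are immediate. Let $m=-1$ and $i>0$. Since $u_{i-1}=(u_i-\rho)/(1+\eta)$ and $(1+2\eta)(1-\eta/4)\ge(1+\eta)(1+\eta/4)$, we have

$$\dot G\le-(1+\eta/4)(u_i-\rho)\le-u_i-\eta u_i/4+2\rho.$$

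Also $q_{i-1}\le2\eta u_M$, so $\dot W\le u_M-u_i+q_{i-1}+2\eta u_M\le u_M-u_i+4\eta u_M$. This proves (3).

Now fix an arc $(a,b)$ and the rate $\eta$ in the statement. Let $\Psi$ be the potential $W$ of this counter plus the potentials $G$ of all other counters. When we sum (3), the terms $u_im$ cancel by (2). The expected increment of $\Psi$ is therefore at most

$$-\frac{\zeta u_M}{N}\pi_t(a)(\ell_a-\ell_b)(y_t)+\frac{4\eta u_M}N+2\rho .$$

Initially $\Psi\le2\Gamma$, because $W(M)=0$. A perturbation raises $\Psi$ by at most $2u_M\tau_\eta+2\Gamma$. Since $\Psi\ge0$, summing over rounds gives

$$\zeta\,\mathbb E\sum_t\pi_t(a)(\ell_a-\ell_b)(y_t)\le N\Big(6\eta T+2k\tau_\eta+\frac{2(k+1)\Gamma}{U_\eta}\Big).$$

This holds for every arc, and Lemma 1(i) completes the proof. ∎

## IV. WORST-CASE EXPECTED REGRET ANALYSIS

Let $F(T,k,B)$ be the infimum of $R(T,k)$ over all strategies with $R(T,0)\le B$. These strategies may depend on $T$, $k$, and $B$, so the lower bounds also apply to strategies that do not know $k$. We allow $B=\infty$, in which case $f$ is understood as a limit. The following is our main result.

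*Theorem 2:* For every finite game in class S, L, or G, there is a constant $C_0$ such that
$$F(T,k,B)\asymp\min\{T,\ f(T,k,B)\}$$
for all $1\le k\le T$ and all $B$ in the range of Table I. Algorithm 2 attains the upper bound. The lower bound allows a protected clock and unlimited memory, and it holds for oblivious opponents except for the logarithmic factors in class L.

In a trivial game, a constant action has zero regret. In a hopeless game, every strategy has $R(T,0)\gtrsim T$.

*Remark 3:* Setting $B=\infty$ gives the minimax regret when $k\ge1$ is known. Its order in the five classes is
$$0,\qquad\sqrt{kT},\qquad\sqrt{kT\ln(eT/k)},\qquad k^{1/3}T^{2/3},\qquad T.$$

The trivial case follows from Lemma 1(i), in which the sum is then empty. We prove the rest in the next two subsections.

### A. Upper Bounds

Appendix C establishes the estimates

$$
\begin{aligned}
\text{S:}&\quad\tau_\eta\lesssim\ln(e\eta/\rho)/\eta,&\Gamma&\lesssim N/\rho,\\
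\text{L:}&\quad\tau_\eta\lesssim\ln(e/\eta)/\rho,&\Gamma&\lesssim N/\rho,\\
\text{G:}&\quad\tau_\eta\lesssim1/(\rho\eta),&\Gamma&\lesssim N/\rho^2.
\end{aligned}\tag{4}
$$

Run Algorithm 2 with $H=\{\rho,\eta\}$, so that $N\lesssim1$. Its regret is the quantity in Lemma 2 plus the expected extra loss from probes. In class S this extra loss is zero. In class L it equals

$$\frac1{6N}\sum_\alpha\pi_t(a_\alpha)(u_\alpha+\rho)(\ell_{b_\alpha}-\ell_{a_\alpha})(y_t)$$

on round $t$, which is at most $\rho$ by (2).

In class G the extra loss is at most the expected number of probes, which is at most $\eta T$. We need a better bound when $k=0$. Sum the first inequality of (3) over all counters, and use (2). With $\eta_\alpha$ denoting the rate of counter $\alpha$, this gives

$$\mathbb E\sum_t\frac1N\sum_\alpha\pi_t(a_\alpha)\eta_\alpha u_\alpha\le8\rho T+8\Gamma.$$

The probing probability of counter $\alpha$ is at most $\rho+\eta_\alpha u_\alpha$. Hence the expected number of probes is $O(\rho T+\rho^{-2})$ when $k=0$.

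Apply Lemma 2 with the rate $\rho$ when there are no perturbations, and with the rate $\eta$ when $k\ge1$. We obtain

$$
\begin{aligned}
\text{S:}&\quad R(T,0)\le C_1(\rho T+\rho^{-1}),&R(T,k)&\lesssim\eta T+k\ln(e\eta/\rho)/\eta,\\
\text{L:}&\quad R(T,0)\le C_1(\rho T+\rho^{-1}),&R(T,k)&\lesssim\eta T+k\ln(e/\eta)/\rho,\\
\text{G:}&\quad R(T,0)\le C_1(\rho T+\rho^{-2}),&R(T,k)&\lesssim\eta T+k/(\rho\eta).
\end{aligned}\tag{5}
$$

Let $C_0=5C_1$. Put $\rho_0=T^{-1/2}$ in classes S and L, and $\rho_0=T^{-1/3}$ in class G. The choice $\rho=\eta=\rho_0/2$ gives $R(T,0)\le B$, and $R(T,k)\le T$ always holds. This settles the case $f>T/2$.

If $f\le T/2$, take

$$\eta=\frac{f(T,k,B)}T,\qquad\rho=\min\Big\{\frac B{2C_1T},\ \frac{f(T,k,\infty)}T\Big\}.$$

Then $\rho_0\le\rho\le\eta\le1/2$, so $R(T,0)\le2C_1\rho T\le B$. Since $\eta T=f$, it remains to bound the last term in each line of (5).

- In class S, $\ln(e\eta/\rho)\lesssim\ln(e+kT/B^2)$, so this term is $O(f)$.
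- In class L, the inequalities $\eta\ge\sqrt{k/T}$ and $\eta\ge k/B$ give $\ln(e/\eta)\lesssim\min\{\ln(eT/k),\ln(e+B/k)\}$. The term is $O(f)$ for either value of $\rho$.
- In class G, either value of $\rho$ gives $\rho\eta^2\gtrsim k/T$, so the term is $O(\eta T)$.

This proves the upper bounds.

### B. Lower Bounds

The adversary will install a state that the player could have reached under a different Nature. The player must then detect the change, while reacting only rarely when there is none.

*Lemma 3:* For every nontrivial game there are $c_0,w_0>0$ with the following property. Let $k,n$ be positive integers with $(k+1)n\le T+1$ and $kn\ge T/4$, and let $0<\rho\le w\le w_0$. Suppose that a strategy has $R(T,0)\le\rho T$, and that either $R(T,k)\le wT/4$ or $I(n)\le wn$. Then:

(a) $nw^2\ge c_0\ln(ew/\rho)$;

(b) if the game is not self-observable, $n\rho w\ge c_0\ln(e/w)$;

(c) if the game is not locally observable, $n\rho w^2\ge c_0$.

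For (a), for (c), and for (b) without its logarithm, the hypotheses are needed only against oblivious opponents.

*Proof:* We first describe a construction common to the three parts.

Choose an arc $(a,b)$ and a vector $v$ that is orthogonal to the constants and satisfies $\langle\ell_b-\ell_a,v\rangle=1$. This is possible because $\ell_b-\ell_a$ takes both signs. By Definition 2, we may choose them so that $v\perp V(D_a)$ in part (b), and so that $v\perp V(N_{ab})$ in part (c).

With $p_0$ as in Lemma 1(ii), put

$$p^\pm_\varepsilon=p_0\pm\varepsilon v,\qquad\Delta^+_\varepsilon(c)=\langle\ell_c-\ell_a,p^+_\varepsilon\rangle,\qquad\Delta^-_\varepsilon(c)=\langle\ell_c-\ell_b,p^-_\varepsilon\rangle.$$

For $c\in N_{ab}$, these gaps equal $\lambda_c\varepsilon$ and $(1-\lambda_c)\varepsilon$. Every other action has a positive gap at $p_0$. Hence there are $\varepsilon_0,\delta\in(0,1]$ and $C<\infty$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

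- Both $p^\pm_\varepsilon$ are distributions with entries bounded away from zero.
- Both gaps are nonnegative, and $\Delta^+_\varepsilon(c)+\Delta^-_\varepsilon(c)=2\langle\ell_c-\ell_a,p_0\rangle+\varepsilon\ge\varepsilon$.
- We have $\Delta^+_\varepsilon(c)\ge\delta\varepsilon$ for $c\notin D_a$, and $\Delta^+_\varepsilon(c)\ge\delta$ for $c\notin N_{ab}$.
- The Kullback–Leibler divergence between the signal distributions of $c$ under $p^+_\varepsilon$ and $p^-_\varepsilon$ is at most $C\varepsilon^2$ in either order. It is zero if $v\perp V(\{c\})$.

Let $\varepsilon_t\in(0,\varepsilon_0]$ be a function of $(t,Z_t)$, to be chosen below. Draw $s$ uniformly from $[kn]$, and call $\{s,\dots,s+n-1\}$ the *block*. We compare two unperturbed runs. Under $P$, Nature draws $y_t\sim p^+_{\varepsilon_t}$ on every round. Under $Q$, it does so before round $s$, and draws $y_t\sim p^-_{\varepsilon_t}$ from then on.

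Divergences between $P$ and $Q$ refer to $s$ together with the states, draws, actions, and signals up to the end of the block. By the chain rule, each divergence is the expected sum of the signal divergences within the block. For every event $E$, data processing gives

$$D(Q\|P)\ge Q(E)\ln\frac1{P(E)}-\ln2,\tag{6}$$

and the same holds with $P$ and $Q$ exchanged.

Let $L^\pm$ be the sum of $\Delta^\pm_{\varepsilon_t}(A_t)$ over the block. We claim that

$$\mathbb E_PL^+\le4\rho n,\qquad\mathbb E_QL^-\le wn.\tag{7}$$

Each round belongs to the block with probability at most $1/k$. Thus $\mathbb E_PL^+\le R(T,0)/k\le4\rho n$. The second inequality is immediate if $I(n)\le wn$.

Suppose instead that $R(T,k)\le wT/4$. Let Nature draw $y_t\sim p^-_{\varepsilon_t}$ on every round. The adversary draws $s_0$ uniformly from $[n]$. At each time $s_0+jn$ with $0\le j<k$, it installs an independent sample from the law of the state at that time under $P$. The next $n$ rounds are then distributed as the block under $Q$ given $s=s_0+jn$. All other rounds contribute nonnegative expected regret against $b$. Hence $k\,\mathbb E_QL^-\le R(T,k)\le wkn$, which proves (7). When $\varepsilon_t$ is constant, all these opponents are oblivious.

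*Case 1: constant gap.* Take $\varepsilon_t=\varepsilon=64w$, which is at most $\varepsilon_0$ if $w_0$ is small. Let $E=\{L^+\ge\varepsilon n/2\}$. Since $L^++L^-\ge\varepsilon n$, Markov's inequality and (7) give

$$P(E)\le\frac\rho{8w},\qquad Q(E^c)\le\frac1{32}.$$

By (6), $D(Q\|P)\ge\frac34\ln(ew/\rho)$ and $D(P\|Q)\ge2$. Since $D(Q\|P)\le C\varepsilon^2n$, part (a) follows.

In part (c), only actions outside $N_{ab}$ contribute to the divergence. Their expected number in the block is at most $4\rho n/\delta$ under $P$. Therefore $2\le4C\varepsilon^2\rho n/\delta$, which proves (c).

In part (b), only actions outside $D_a$ contribute, and their expected number is at most $4\rho n/(\delta\varepsilon)$. This proves (b) without the logarithm.

*Case 2: gap adapted to exploration.* To obtain the logarithm in (b), let $h_t$ be the probability that $A_t\notin D_a$ given $Z_t$. Put

$$\gamma=32\rho/\delta,\qquad\varepsilon_t=\min\{\varepsilon_0,\ \gamma/h_t\}.$$

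For small $w_0$ we have $\gamma\le\varepsilon_0/2$. Call round $t$ *quiet* if $\varepsilon_t=\varepsilon_0$.

Under $P$, a round that is not quiet has conditional expected regret at least $\delta h_t\varepsilon_t=32\rho$. The expected number of such rounds is therefore at most $T/32$, so round $s$ is quiet with probability at least $7/8$. The same is true under $Q$, because $(s,Z_s)$ has the same law under both measures.

Within the block under $Q$, round $t$ has conditional expected regret at least $(1-h_t)\varepsilon_t\ge\varepsilon_t-\gamma$. This has two consequences. First, the signal divergence on round $t$ is at most $Ch_t\varepsilon_t^2\le C\gamma\varepsilon_t$, so (7) gives

$$D(Q\|P)\le C\gamma(w+\gamma)n\lesssim\rho wn.\tag{8}$$

Second, each quiet round costs at least $\varepsilon_0/2$. The block thus contains at most $2wn/\varepsilon_0$ quiet rounds in expectation.

Let $E$ be the event that round $s$ is quiet and the block contains at most $16wn/\varepsilon_0$ quiet rounds. The preceding bounds give $Q(E)\ge3/4$.

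Under $P$, the trajectory is independent of $s$. Fix a trajectory, and divide $[kn]$ into $k$ windows of $n$ consecutive integers. In any window, consider the first value of $s$ for which $E$ holds. Every value in that window for which $E$ holds is a quiet round in the block of this first value. The window therefore contains at most $16wn/\varepsilon_0$ such values, and $P(E)\le16w/\varepsilon_0$.

By (6), $D(Q\|P)\ge\frac12\ln(e/w)$ if $w_0$ is small enough. Together with (8), this proves (b). ∎

We now complete the proof of Theorem 2. Consider a strategy with $R(T,0)\le B$. Let $n=\lfloor(T+1)/(k+1)\rfloor$, so that $T/(4k)\le n\le T/k$. Take any positive $w\ge4R(T,k)/T$, and put $\rho=\min\{B/T,w\}$. Since $R(T,0)\le R(T,k)$, we have $R(T,0)\le\rho T$. It suffices to show that $w\gtrsim\min\{1,f/T\}$. This is clear if $w>w_0$. Otherwise Lemma 3 applies.

- In class S, part (a) first gives $w\gtrsim\sqrt{k/T}$. Since $w/\rho=\max\{1,wT/B\}$, applying (a) again gives $w^2\gtrsim(k/T)\ln(e+kT/B^2)$.
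- In class L, part (b) gives $w^2\gtrsim(k/T)\ln(e/w)$ and $w\gtrsim(k/B)\ln(e/w)$. For $i\in\{1,2\}$ and $w\le1$, the inequality $w^i\ge x\ln(e/w)$ implies $w^i\gtrsim x\ln(e+1/x)$, as one sees by separating the cases $w^i\ge\sqrt x$ and $w^i<\sqrt x$. This yields both terms of $f$.
- In class G, part (c) gives $w^3\gtrsim k/T$ and $w^2\gtrsim k/B$.

In a hopeless game, we may choose $v\perp V([K])$. The actions then have the same law under i.i.d. outcomes from $p^+_{\varepsilon_0}$ and from $p^-_{\varepsilon_0}$. The two expected regrets sum to at least $\varepsilon_0T$. This completes the proof of Theorem 2. ∎

### C. Regret on Intervals

*Corollary 1:* Consider a finite game without perturbations.

(i) In classes S, L, and G, let $1\le n\le T/2$ and let $B$ be in the range of Table I. The least $I(n)$ among strategies with $R(T,0)\le B$ has order
$$\min\Big\{n,\ \frac nT\,f(T,T/n,B)\Big\}.$$

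(ii) A nontrivial game admits strategies, one for each $T$, with $I(n)\le\sqrt n\,T^{o(1)}$ uniformly over $n\le T$ if and only if it is self-observable.

*Proof:* Algorithm 2 is clock-free, so its play on an interval is a run with one initial perturbation. The upper bound in (i) follows from (5) with horizon at most $n$ and one perturbation, using the tuning of Section IV-A with $T/n$ in place of $k$.

For the lower bound, note that $R(T,0)\le2TI(n)/n$. Apply Lemma 3 with $k=\lfloor(T+1)/n\rfloor-1$, any positive $w\ge2I(n)/n$, and $\rho=\min\{B/T,w\}$. The calculation following that lemma applies with $1/n$ in place of $k/T$.

For (ii), suppose first that the game is self-observable. Take $\rho=1/(2\sqrt T)$, and let $H$ consist of all $2^j\rho\le1/2$ with $j\ge0$. Probes are free and $N=O(\log T)$. Lemma 2 and (4), with $\eta$ of order $n^{-1/2}$, give $I(n)=O(\sqrt n\log^2T)$.

Conversely, suppose that $I(n)\le A\sqrt n$ for all $n$, where $1\le A=T^{o(1)}$. Take $n=\lceil T^{1/4}\rceil$, $\rho=A/\sqrt T$, and $w=A/\sqrt n$. Both $w$ and $n\rho w$ tend to zero. By Lemma 3(b), the game must be self-observable. ∎

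### D. Asymptotic Behavior and Hannan Consistency

*Theorem 3:* Consider a nontrivial finite game.

(i) If the game is globally observable, then for each budget $\kappa(T)=o(T)$ some strategy with a protected clock is Hannan consistent under $\kappa$, uniformly over the opponents.

(ii) For every strategy, even one with a protected clock, there is a budget $\kappa(T)=o(T)$ under which it is not Hannan consistent.

(iii) No clock-free strategy is Hannan consistent under any unbounded budget.

In (ii) and (iii), an i.i.d. Nature and an oblivious adversary suffice.

*Proof:* Let epoch $m$ consist of the rounds $2^m,\dots,2^{m+1}-1$.

(i) The class G version of Algorithm 2 requires only global observability. Restart it in each epoch with $H=\{\rho_m\}$, where
$$\rho_m=\tfrac12\min\big\{1,\ (\kappa(2^{m+1})+1)/2^m\big\}^{1/3}.$$
By (5), the regret on any initial part of epoch $m$ is $O(2^m\rho_m)$. Since $\rho_m\to0$, the total is $o(T)$.

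For the other two parts, use the construction of Lemma 3 with $\varepsilon_t=\varepsilon_0$. Let $x_t=\mathbb E_P\Delta^+_{\varepsilon_0}(A_t)\ge0$. We may assume that $T^{-1}\sum_{t\le T}x_t\to0$, since otherwise the strategy is inconsistent without perturbations. Put $\Lambda=\max_yp^-_{\varepsilon_0}(y)/p^+_{\varepsilon_0}(y)$.

Let the actual outcomes be i.i.d. from $p^-_{\varepsilon_0}$, so that every round has nonnegative expected regret against $b$. Suppose that at time $s$ the adversary installs a sample of $Z_s$ under $P$. The likelihood ratio of the next $n$ outcomes is at most $\Lambda^n$, and $L^-\ge\varepsilon_0n-L^+$. The expected regret on these rounds is therefore at least

$$\varepsilon_0n-\Lambda^n\sum_{t=s}^{s+n-1}x_t.\tag{9}$$

(ii) The average $\bar x_m$ of $x_t$ over epoch $m$ tends to zero. Choose powers of two $n_m\le2^m$ that tend to infinity so slowly that $\Lambda^{n_m}\bar x_m\to0$. Divide epoch $m$ into blocks of length $n_m$, and perturb at the start of each. The number of perturbations by time $T$ is $o(T)$. By (9), the regret in epoch $m$ is at least $(\varepsilon_0-o(1))2^m$.

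(iii) For every $n$, there is an $s(n)$ for which the sum in (9) is at most $\Lambda^{-n}$. For a clock-free strategy, installing a sample of $Z_{s(n)}$ has the same effect at any time. It causes regret at least $\varepsilon_0n-1$ over the next $n$ rounds.

Choose $n_j$ with $\kappa(n_j)\ge j$ and $n_{j+1}\ge2n_j$. At time $n_j$, install a sample of $Z_{s(n_j)}$. This respects the budget, and the regret by time $2n_j-1$ is at least $\varepsilon_0n_j-1$. ∎

*Remark 4:* The horizon-free algorithm of [1] uses the doubling trick, which relies on a correct round count. Part (iii) shows that when the whole state is exposed, such a count cannot simply be stored with the rest of the memory.

## V. CONCLUSION

We determined the trade-off between unperturbed and perturbed regret in finite games, up to game-dependent constants. Self-observability separates the games in which this trade-off is logarithmic from those in which it is polynomial. It also characterizes strongly adaptive square-root regret. In every nontrivial learnable game, a protected clock allows each prescribed sublinear budget to be tolerated, but no strategy tolerates all such budgets.

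Two questions remain open. The logarithmic factors in class L were proved using a Nature that observes the state, and we do not know whether an oblivious Nature can force them. In addition, Algorithm 2 is tuned to one value of $k$. Theorem 1 attains the optimal order for all $k$ at once under full information, and we have not shown that this is possible without extra logarithmic factors under partial feedback.

## APPENDIX A
## PROOF OF LEMMA 1

(i) The full-dimensional cells form a closed dense subset of the simplex, so they cover it. Hence $C_a$ is defined within the simplex by the inequalities $\langle\ell_a-\ell_b,p\rangle\le0$ for $b\in\Pi\setminus\{a\}$. Delete redundant inequalities from this list one at a time. Each remaining inequality defines a facet of $C_a$, namely $C_a\cap C_b$, and so corresponds to an arc.

It follows that every $x\in\mathbb R^d_+$ with $\langle\ell_a-\ell_b,x\rangle\le0$ for all arcs $(a,b)$ lies in the cone over $C_a$. Such an $x$ satisfies $\langle\ell_a-\ell_c,x\rangle\le0$. Farkas' lemma gives the claim.

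(ii) Let $\mathcal F=C_a\cap C_b$. A linear function that is nonnegative on $\mathcal F$ and vanishes at $p_0$ vanishes on all of $\mathcal F$. Applied to $\langle\ell_c-\ell_a,\cdot\rangle$, this shows that the actions optimal at $p_0$ are exactly those of $N_{ab}$.

The linear span of $\mathcal F$ has dimension $d-1$. Every linear function vanishing on $\mathcal F$ is therefore a multiple of $\langle\ell_b-\ell_a,\cdot\rangle$, which is positive in the interior of $C_a$ and negative in the interior of $C_b$. A coordinate function is nonzero and nonnegative on the simplex, so it is not such a multiple. Thus $p_0$ has full support.

For $c\in N_{ab}$, the same observation gives $\ell_c-\ell_a=\lambda_c(\ell_b-\ell_a)$. Optimality of $a$ on $C_a$ gives $\lambda_c\ge0$, and optimality of $b$ on $C_b$ gives $\lambda_c\le1$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

For $0<\eta\le1/2$ and $|g|\le1$, we have $e^{\eta g-\eta^2}\le1+\eta g$. Since $\varphi\ge0$ on $\mathbb R$ and $\varphi(0)=0$, it follows that

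$$\varphi(\max\{0,z+\eta g-\eta^2\})\le\varphi(z+\eta g-\eta^2)\le\varphi(z)+\eta g(e^z-1)+\eta^2.$$

Integrate against $\mu_0$ and sum with weights $8^{-j}$. The terms linear in $g_t$ cancel by the choice of $\mu_t$. Each update therefore raises $\Phi$ by at most $\sum_j8^{-j}\eta_j^2\le1/(2T)$.

After initialization or a reset, another reset can thus occur only after a perturbation. There are at most $k$ resets. Cutting the horizon at perturbations and resets produces at most $2k+1$ stretches.

Consider $n$ consecutive rounds within one stretch. Let $z_j$ be the state used for the last decision, at which point $\Phi\le1$. The initial state is nonnegative, and the last round contributes at most $\eta_j$, so

$$\eta_j\sum_tg_t(x)\le z_j(x)+\eta_j^2n+\eta_j.$$

Since $e^z\le2\varphi(z)+2$, the variational formula for relative entropy gives

$$\int z_j\,d\nu\le r+\ln\int e^{z_j}d\mu_0\le r+\ln(2+2\cdot8^j)\le r+3j+2.$$

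Consequently,

$$\sum_t\int g_t\,d\nu\le\eta_jn+\frac{r+3j+3}{\eta_j}.\tag{10}$$

For the first claim, put $L=r+\ln(k+e)$ and $A=(k+1)L$. For the second, put $L=r+\ln(eT/n)$ and $A=TL/n$. If $A>T$, the claim is trivial. Otherwise take $j=\lfloor\frac12\log_2A\rfloor$. Then

$$\tfrac14\sqrt{A/T}\le\eta_j\le\tfrac12\sqrt{A/T}.$$

Since $L\ge1$ and $\ln A\le2L$, we also have $r+3j+3\le9L$. Summing (10) over the stretches gives at most $73\sqrt{AT}$ for the first claim. Without perturbations there is only one stretch, and (10) gives at most $37\sqrt{nL}$ for the second. ∎

## APPENDIX C
## PROOF OF THE ESTIMATES (4)

In classes S and G, $M$ is the first level with $(1+\eta)^M\ge1+\eta^2/\rho^2$. Thus

$$M\lesssim\frac{\ln(e\eta/\rho)}\eta\le\frac1\rho,\qquad\sum_{i<M}u_i\le\frac1\eta\sum_{i<M}q_i=\frac{u_M}\eta\le\frac2\rho.$$

These are the required estimates in class S, where $\beta_i=1$.

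In class G, $1/\beta_i\le1/q_i+1/\eta$ and $u_i/q_i\le1/\eta$. Hence

$$\tau_\eta\le\frac2{\rho\eta}+\frac M\eta\lesssim\frac1{\rho\eta},\qquad\sum_{i<M}\frac{u_i}{\beta_i}\le\frac M\eta+\frac2{\rho\eta}\lesssim\frac1{\rho^2}.$$

In class L, $u_i\ge i\rho$, so $\sum_{i<M}u_i/\beta_i\le3M\lesssim1/\rho$. The levels $i\le1/\eta$ contribute at most $\sum_{i\le1/\eta}3/((i+1)\rho)\lesssim\ln(e/\eta)/\rho$ to $\tau_\eta$. For $i>1/\eta$ we have $(1+\eta)^i\ge2$, and hence $u_i\ge\rho(1+\eta)^i/(2\eta)$. These levels contribute a geometric sum of order at most $1/\rho$. ∎
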